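# Which Physics-Informed Losses Are Stable for the HJB Equation? A Short Proof with Sharp Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Wang, Li, He and Wang (NeurIPS 2022) bounds the $W^{1,r}$ error of an approximate solution of a Hamilton–Jacobi–Bellman (HJB) equation by its $L^p$ equation residual and its $L^q$ terminal residual. We show that this theorem is false as printed, and we give a short proof of its sharp correction. The dimension $n$ must be replaced by $n+2$ in the hypotheses, and estimates up to the terminal time require $r\le2$. For functions with bounded spatial gradient, we prove stability for every choice of exponents at which it holds, endpoints included, and we give a counterexample for every other choice. The stability proof is one induction based on heat kernel estimates. We also derive the companion instability theorem from one explicit formula, and enlarge its range from $p\le n/4$ to the optimal range $p<(n+2)/2$.

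## 1 Introduction

A Physics-Informed Neural Network (PINN) [2] is trained by making the residuals of a differential equation small. Training ends at a positive loss, so any guarantee on the result needs a stability estimate. Wang et al. [1] studied such estimates for HJB equations with power-law costs. They concluded that the exponent of the loss has to grow linearly with the dimension.

Their stability argument uses parabolic $W^{2,p}$ estimates, Sobolev embeddings, the inverse function theorem in Banach spaces, and an extension step. This leads to the question we address:

> *For which exponents does the stability estimate hold, and how little is needed to prove it?*

The printed statement [1, Theorem 4.3] has smooth counterexamples, so it cannot be proved as it stands. The correct statement needs none of the four tools above. We split the error into one part driven by the equation residual and one driven by the terminal residual, and give each part its own norm. The bound on the nonlinearity is subadditive up to a constant, so the two parts can be estimated separately.

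Our contributions are the following.

- We prove the corrected stability theorem using Young's inequality, one-dimensional fractional integration and an energy identity (Theorem 4.1).
- We show that each condition on the exponents is necessary (Theorem 4.2).
- We give a direct proof of the instability result [1, Theorem 4.4] in a larger range (Theorem 4.3).

## 2 Related Works

The analysis of [1] is recounted in the survey [3]. Nakano [4] obtains sup-norm error bounds for HJB equations with compact control sets. Giovannardi and Goffi [5] prove continuous dependence by duality, under assumptions on the linearized drift. We know of no earlier correction or alternative proof of [1, Theorem 4.3].

The closest work is that of Ben-Artzi, Souplet and Weissler [6] on $\partial_tu-\Delta u=a|\nabla u|^c$. They identified $n(c-1)/(2-c)$ as the critical Lebesgue exponent for initial data, and showed that existence and uniqueness can fail below it. The critical exponent $(n+2)(c-1)/c$ for the source appears in the existence theory of Magliocca [7] and the regularity theory of Cirant and Goffi [8]. The growth of mass at $c=(n+2)/(n+1)$, which explains our one excluded endpoint, was studied by Laurençot and Souplet [9]. None of these thresholds is new.

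Our tools also have precedents. Time-weighted norms go back to Weissler [10] and Kato [11], and are used in [6]. Our norm for $c=2$ is a variant of those of Koch and Tataru [12] and Koch and Lamm [13]. The exponential weight in time is Bielecki's device. Lemma C.2 is an instance of the adjoint method [14, 8], and the logarithmic examples come from the Cole–Hopf transform. What we add is a splitting that handles both residuals at once, and the complete list of stable exponents. No result of [1] or [3–14] is used in the proofs.

## 3 Preliminary

**The equation.** After reversing time and rescaling space, the HJB equation of [1] takes the form
$$
\mathcal Lu:=\partial_tu-\Delta u+H(\nabla u)=\varphi\ \text{ in } S:=\mathbb R^n\times(0,T),\qquad u(\cdot,0)=g. \tag{1}
$$
Here $H(\xi)=\sum_iA_i|\xi_i|^{c_i}$ with $A_i>0$ and $1<c_i\le2$, and we put $c=\max_ic_i$. The terminal time of the control problem is now $t=0$. We denote the exact solution by $u^*$.

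The *model equation* is the case $A_i=1$, $c_i=c$, $\varphi=g=0$, in which $u^*=0$. We write $B$ for the unit ball and $G(x,t)=(4\pi t)^{-n/2}e^{-|x|^2/4t}$ for the heat kernel.

**The function class.** No class of functions is specified in [1], but some condition at spatial infinity is needed: otherwise even zero loss does not force $u=u^*$ (Remark C.3). Throughout, $u$ and $u^*$ are continuous on $\overline S$ and have bounded spatial gradients, and $\mathcal L$ acts in the sense of distributions. No constant in our stability estimate depends on the gradient bound of $u$. This class contains all tanh networks and the exact solutions of all test problems in [1].

**Stability.** As in [1], Sobolev norms on space-time sets involve spatial derivatives only. Put
$$
\ell(u)=\|\mathcal Lu-\varphi\|_{L^p(S)}+\|u(\cdot,0)-g\|_{L^q(\mathbb R^n)},\qquad r_0=\frac{(n+2)q}{n+q},
$$
with $r_0=n+2$ when $q=\infty$.

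**Definition 3.1** ([1])**.** Eq. (1) is *$(L^p,L^q,W^{1,r}(Q))$-stable* if there are $\varepsilon_0,C>0$ such that $\|u-u^*\|_{W^{1,r}(Q)}\le C\ell(u)$ whenever $\ell(u)\le\varepsilon_0$.

The assertion of [1, Theorem 4.3] is that this holds for all $r\in[1,r_0)$ and all bounded open $Q$, provided that
$$
p\ge\max\Big\{2,\Big(1-\frac1c\Big)n\Big\},\qquad r_0>(c-1)n,\qquad \frac1{r_0}\ge\frac1p-\frac1n. \tag{2}
$$
The middle condition is written there in the equivalent form $q>\frac{(c-1)n^2}{(2-c)n+2}$.

## 4 Stability and Failure Modes of the Physics-Informed Loss

Two examples for the model equation show that (2) is not sufficient.

*Concentration.* Let $c=2$, $p\ge n+1$ and $n^2/2<q<\infty$, so that (2) holds. The function
$$u=-\log\big(1+G(x,t+\delta)\big)$$
satisfies $\mathcal Lu=0$. Since $\log^q(1+y)\le Cy^{1/2}$ for $y\ge0$,
$$\ell(u)^q\le C\int G(x,\delta)^{1/2}dx=C'\delta^{n/4}\to0\qquad(\delta\to0).$$
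However, $u\to-\log(1+G)\neq0$.

*Oscillation.* Let $p=q=\infty$ and $u=\varepsilon e^{-\lambda^2t}\sin\lambda x_1$, where $\varepsilon=\lambda^{-c/(c-1)}$ and $\lambda\to\infty$. Then $\ell(u)=2\varepsilon$, while $\|\nabla u\|_{L^r(B\times(0,T))}$ is of order $\varepsilon\lambda^{1-2/r}$. So stability fails for $r>2$.

We now state the corrected theorem.

**Theorem 4.1.** *Let $1<p\le\infty$, $1\le q\le\infty$ and $1\le r<r_0$. Assume that*

- **(C1)** $p\ge(1-\frac1c)(n+2)$;
- **(C2)** $r_0\ge(c-1)(n+2)$, *that is,* $(c-1)n/q\le2-c$, *with strict inequality if* $q=1$;
- **(C3)** $\frac1r\ge\frac1p-\frac1{n+2}$.

*If $r\le2$, Eq. (1) is $(L^p,L^q,W^{1,r}(Q))$-stable for every bounded open $Q\subset S$. If $r>2$, the same holds for every such $Q$ at positive distance from $\{t=0\}$. The constants depend on $u^*$ only through a bound on $|\nabla u^*|$.*

Appendix B contains the proof. The next theorem, proved in Appendix C, shows that the restrictions are necessary. Put $Q_0=B\times(T/2,T)$.

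**Theorem 4.2.** *Let $1<p\le\infty$, $1\le q\le\infty$ and $1\le r<r_0$. If one of (C1)–(C3) fails, the model equation is not $(L^p,L^q,W^{1,r}(Q_0))$-stable. If $r>2$, it is not $(L^p,L^q,W^{1,r}(B\times(0,T)))$-stable.*

The last theorem, proved in Appendix D, contains [1, Theorem 4.4], which treats $p\le n/4$.

**Theorem 4.3.** *Consider the model equation with $c=2$, and let $1\le p<(n+2)/2$ and $\varepsilon,A>0$. There is a compactly supported $u\in C^\infty(\overline S)$ such that*

- *$u(\cdot,0)=0$ and $\|\mathcal Lu\|_{L^p(S)}<\varepsilon$;*
- *$\|u-u^*\|_{W^{j,r}(S)}>A$ for all integers $j\ge0$ and all $r\ge1$.*

**Discussion.** Fix exponents satisfying (2), and $r<r_0$. By Theorems 4.1 and 4.2, the conclusion of [1, Theorem 4.3] holds for all equations with the given $c$ and all $Q$ *if and only if* (C1), (C2) and $r\le2$ hold. Condition (C3) is then automatic, because $p\ge2\ge r$.

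The discrepancy has two sources. Lemmas C.2–C.4 of [1] apply the Sobolev embedding of $\mathbb R^n$ to space-time norms, although it gives no extra integrability in time. Lemma A.5 of [1] selects an exponent in $[q,r_0)$, an interval that is empty when $q\ge2$.

The practical recommendation of [1] survives. The $L^\infty$ loss controls the $W^{1,2}$ error on every bounded set. For the quadratic model equation, no finite $q$ suffices for the terminal loss.

## 5 Conclusions

We have determined the stable exponents for the class of HJB equations in the main theorem of [1], using only first-order heat kernel estimates for the positive result. Two limitations remain. We have not looked for the weakest possible condition at spatial infinity. Also, sharpness refers to the whole class with a given $c$, so a particular equation with unequal $c_i$ might be stable in a larger range.

## A Notation and Auxiliary Results

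We write $\|\cdot\|_a$ for the norm of $L^a(\mathbb R^n)$, and $C,\kappa$ for positive constants that may change from line to line. Set
$$
[z]=|z|+|\nabla z|,\qquad (Ph)(t)=P_th=G(\cdot,t)*h,\qquad (IF)(t)=\int_0^tP_{t-\tau}F(\tau)\,d\tau .
$$

**Smoothing.** For $1\le a\le b\le\infty$ and $0<t\le T$, Young's convolution inequality gives
$$
\|[P_th]\|_b\le Ct^{-\frac12-\frac n2(\frac1a-\frac1b)}\|h\|_a, \tag{3}
$$
and therefore
$$
\|[IF](t)\|_b\le C\int_0^t(t-\tau)^{-\frac12-\frac n2(\frac1a-\frac1b)}\|F(\tau)\|_a\,d\tau. \tag{4}
$$

**Fractional integration.** Let $1<a<b<\infty$ and $d=\frac1a-\frac1b$. By the Hardy–Littlewood–Sobolev inequality [15, Chapter V], convolution with $|t|^{d-1}$ is bounded from $L^a(\mathbb R)$ to $L^b(\mathbb R)$. If $d\le\frac1{n+2}$, the kernel in (4) is at most $C(t-\tau)^{d-1}$. Hence
$$
\|[IF]\|_{L^b(S)}\le C\|F\|_{L^a(S)}\qquad\text{if }\ \frac1a-\frac1b\le\frac1{n+2}. \tag{5}
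$$
By (4), this also holds for $a=b=\infty$.

**Energy.** For $h\in L^q$ with $q\ge2$, and for bounded $F$, we have the pointwise inequalities
$$
I\big([Ph]^2\big)\le C\,P(h^2),\qquad I\big(|\nabla IF|^2\big)\le I\big(|F|\,|IF|\big). \tag{6}
$$
Indeed, for smooth data $z=Ph+IF$ satisfies $(\partial_t-\Delta)z^2=2zF-2|\nabla z|^2$, so
$$z^2+2I(|\nabla z|^2)=P(h^2)+2I(zF).$$
Taking $h=0$ gives the second inequality. Taking $F=0$ and using $I(P(h^2))=tP(h^2)$ gives the first. General data follow by mollification and Fatou's lemma.

**Splitting.** If $F$ is bounded and $|F|\le V_1+V_2$ with $V_i\ge0$, then $F=F_1+F_2$ with $F_i$ bounded and $|F_i|\le V_i$. To see this, take $F_i=FV_i/(V_1+V_2)$, with $0/0=0$.

## B Proof of Theorem 4.1

Define
$$
s=\max\{cp,r\},\qquad m=\max\{q,c,r\},\qquad \beta=\frac12+\frac n2\Big(\frac1q-\frac1m\Big).
$$
These exponents satisfy
$$
\beta<1,\qquad c\beta<1\ \text{ if }c<2,\qquad r\beta<1\ \text{ if }r<2. \tag{7}
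$$
If $q\ge2$, then $r<r_0\le q$, so $m=q$ and $\beta=\frac12$, and (7) is clear. If $q<2$, then $q<r_0$. Moreover (C2) gives $n(c-q)\le n(c-1)\le(2-c)q$ with at least one inequality strict, which says that $c<r_0$. Thus $m<r_0$. This is equivalent to $m\beta<1$, and (7) follows.

We use the two norms
$$
\|V\|_Y=\|V\|_{L^s(S)},\qquad \|V\|_Z=\sup_{0<t\le T}t^\beta\|V(t)\|_m .
$$
When $c=2$, condition (C2) forces $m=q=\infty$. In this case we add the term $\sup_{x,\,t\le T}I(V^2)^{1/2}$ to $\|V\|_Z$.

Conditions (C1) and (C3) give $\frac1p-\frac1s\le\frac1{n+2}$. So by (5), (3) and (6),
$$
\|[If]\|_Y\le C_0\|f\|_{L^p(S)},\qquad \|[Ph]\|_Z\le C_0\|h\|_q. \tag{8}
$$

**Lemma B.1.** *Let $K>0$ and $\Phi(v)=K(v+v^c)$. There are $\lambda,\eta>0$ with the following property for both $X=Y$ and $X=Z$. If $F$ is bounded, $V\ge0$, $|F|\le\Phi(V)$ and $\|e^{-\lambda t}V\|_X\le\eta$, then*
$$\|e^{-\lambda t}[IF]\|_X\le\tfrac12\|e^{-\lambda t}V\|_X.$$

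*Proof.* *Step 1. If $|F|\le V^c$, then $\|[IF]\|_X\le C\|V\|_X^c$.* By homogeneity we may assume $\|V\|_X=1$.

For $X=Y$, use (5) with $(a,b)=(s/c,s)$. This is allowed because $s/c\ge p>1$ and $\frac{c-1}s\le\frac{c-1}{cp}\le\frac1{n+2}$.

For $X=Z$ and $c<2$, we have $\|F(\tau)\|_{m/c}\le\tau^{-c\beta}$. For $m/c\le b\le m$, inequality (4) then gives
$$
\|[IF](t)\|_b\le Ct^{-\beta+\theta+\frac n2(\frac1b-\frac1m)},\qquad \theta:=\frac12\Big(2-c-\frac{(c-1)n}q\Big)\ge0. \tag{9}
$$
The integral in (4) converges because $c\beta<1$ and $n(\frac cm-\frac1b)\le\frac{(c-1)n}q\le2-c<1$. Now take $b=m$.

For $X=Z$ and $c=2$, put $z=IF$. Then $|z|\le I(V^2)\le1$, so $I(|\nabla z|^2)\le1$ by (6). Furthermore,
$$z(t)=P_{t/2}\,z(t/2)+\int_{t/2}^tP_{t-\tau}F(\tau)\,d\tau,\qquad |F(\tau)|\le1/\tau,$$
so $[z]\le Ct^{-1/2}$ by (3). These bounds control both terms of $\|[z]\|_Z$.

*Step 2. If $|F|\le V$ and $W=e^{-\lambda t}V$, then $\|e^{-\lambda t}[IF]\|_X\le C\lambda^{-1/4}\|W\|_X$.* From (4) and $e^{-y}\le y^{-1/4}$ we get
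$$
e^{-\lambda t}\|[IF](t)\|_b\le C\lambda^{-1/4}\int_0^t(t-\tau)^{-3/4}\|W(\tau)\|_b\,d\tau .
$$
For $Y$, take $b=s$ and apply Young's inequality in time. For $Z$, take $b=m$; the right side is at most $C\lambda^{-1/4}t^{1/4-\beta}\|W\|_Z$. When $c=2$ this also controls the added term, because $t^{-1/4}\in L^2(0,T)$.

*Step 3.* Split $F$ according to the two terms of $\Phi$. Since $V\le e^{\lambda T}W$, Steps 1 and 2 give
$$
\|e^{-\lambda t}[IF]\|_X\le CK\big(\lambda^{-1/4}+e^{c\lambda T}\eta^{c-1}\big)\|W\|_X .
$$
Choose $\lambda$ large and then $\eta$ small. ∎

*Proof of Theorem 4.1.* Put $w=u-u^*$, $f=\mathcal Lu-\varphi$, $h=w(\cdot,0)$ and $\varepsilon=\ell(u)$.

*Step 1. The equation for the error.* Let $\pi$ be the projection of $\mathbb R^n$ onto the ball $\{|\xi|\le\|\nabla w\|_{L^\infty(S)}\}$, and define
$$N(\xi)=H(\nabla u^*)-H(\nabla u^*+\pi\xi),$$
suppressing the dependence on $(x,t)$. Then $(\partial_t-\Delta)w=f+N(\nabla w)$. Since $w$ grows at most linearly, Duhamel's formula applies:
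$$
w=Ph+If+I\big(N(\nabla w)\big). \tag{10}
$$
The function $N$ is bounded and Lipschitz in $\xi$, with constants that depend on $u$. On the other hand, the mean value theorem and $|\pi\xi|\le|\xi|$ give $|N(\xi)|\le C(|\xi|+|\xi|^c)$, where $C$ depends only on $H$ and the bound on $|\nabla u^*|$. Hence
$$
|N(\xi+\xi')|\le\Phi(|\xi|)+\Phi(|\xi'|) \tag{11}
$$
for a constant $K$ independent of $u$. Take $\lambda,\eta$ from Lemma B.1, and assume that $\varepsilon\le\min\{1,\eta/(2C_0)\}$.

*Step 2. The induction.* Start from $y_0=z_0=0$. Given $y_k$ and $z_k$, use (11) to write
$$N(\nabla y_k+\nabla z_k)=E_k+F_k,\qquad |E_k|\le\Phi([y_k]),\quad |F_k|\le\Phi([z_k]),$$
with $E_k$ and $F_k$ bounded. Then set
$$y_{k+1}=If+IE_k,\qquad z_{k+1}=Ph+IF_k .$$
By (8), Lemma B.1 and induction, for every $k$,
$$
\|e^{-\lambda t}[y_k]\|_Y\le2C_0\varepsilon,\qquad \|e^{-\lambda t}[z_k]\|_Z\le2C_0\varepsilon. \tag{12}
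$$

*Step 3. Convergence.* The sums $y_k+z_k$ are the Picard iterates of (10). Put $e_k(t)=\|[y_k+z_k-w](t)\|_\infty$. The function $e_1$ is bounded because $N$ is bounded. Because $N$ is Lipschitz,
$$e_{k+1}(t)\le C_u\int_0^t(t-\tau)^{-1/2}e_k(\tau)\,d\tau .$$
For $\mu$ large, depending on $u$, the quantity $\sup_te^{-\mu t}e_k(t)$ is therefore at least halved at each step. So $e_k\to0$ uniformly. It now suffices to bound $[y_k]$ and $[z_k]$ in $L^r(Q)$ by $C\varepsilon$, with $C$ independent of $k$ and $u$.

*Step 4. The norm on $Q$.* The bound for $y_k$ follows from (12), since $s\ge r$. For $z_k$ we have $\|[z_k](t)\|_m\le C\varepsilon t^{-\beta}$ with $m\ge r$. This suffices if $Q$ is at positive distance from $\{t=0\}$. By (7), it also suffices if $r<2$.

It remains to treat $r=2$. Then $q>2$, $m=q$ and $\beta=\frac12$, and we may assume $Q\subset\{t<T/2\}$. On such a set $G(x,T-t)\ge\kappa$, so
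$$\|V\|_{L^2(Q)}^2\le C\,I(V^2)(0,T).$$
If $c=2$, the right side is at most $C\|V\|_Z^2$, and (12) finishes the proof.

If $c<2$, the same inequality and (6) give $\|[Ph]\|_{L^2(Q)}\le C\varepsilon$. To bound $[IF_k]$, split $F_k$ according to the two terms of $\Phi$.

- By (4), the linear part contributes at most $C\varepsilon$ in $L^q(\mathbb R^n)$ at each time.
- By (9) with $b=\max\{2,q/c\}$, the other part contributes at most $C\varepsilon^ct^\gamma$ in $L^b(\mathbb R^n)$ for some $\gamma>-\frac12$. Indeed, $b<q$ if $q<\infty$, and $\theta>0$ if $q=\infty$.

Both contributions are at most $C\varepsilon$ in $L^2(Q)$. ∎

**Remark B.2.** Lemmas C.2–C.4 of [1] concern errors supported in a fixed bounded cylinder. In that setting, locally bounded gradients suffice for our proof: replace $\nabla u^*$ by $0$ outside the cylinder in the definition of $N$.

## C Proof of Theorem 4.2

Here $H(\xi)=\sum_i|\xi_i|^c$, so that $H(\xi)\ge|\xi|^c$. Put $c'=c/(c-1)$. We first establish two lemmas.

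**Lemma C.1.** *For $f\in C_c^\infty(S)$ and $h\in C_c^\infty(\mathbb R^n)$, the problem*
$$\partial_tU-\Delta U=H(\nabla U)+f,\qquad U(\cdot,0)=h$$
*has a bounded classical solution with bounded gradient. It satisfies $\ell(-U)=\|f\|_{L^p(S)}+\|h\|_q$.*

*Proof.* Compose $H$ with the projection onto the ball of radius $L=\sup|\nabla h|+T\sup|\nabla f|$. The new nonlinearity is bounded and Lipschitz. As in Step 3 above, Picard iteration converges to a bounded solution with bounded gradient. This solution is classical by interior regularity for the heat equation.

The difference $U(x+y,t)-U(x,t)$ solves a linear equation with bounded drift, so the maximum principle bounds its modulus by $L|y|$. The projection is therefore inactive. Finally, $\mathcal L(-U)=-f$ because $H$ is even. ∎

Fix a probability density $\psi=\zeta^k$, where $k\ge c'$ is an integer and $\zeta\ge0$ is smooth and supported in $\{|x|<(2T)^{-1/2}\}$. For $0<\delta<T/2$, put
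$$\rho(x,t)=(t+\delta)^{-n/2}\psi\big(x/\sqrt{t+\delta}\big).$$

**Lemma C.2.** *With $C$ independent of $f$, $h$ and $\delta$,*
$$
\int U(t)\rho(t)\,dx\ge\int h\rho(0)\,dx+\int_0^t\!\!\int f\rho\,dx\,d\tau-C\int_\delta^{2T}\tau^{-c'/2}d\tau .
$$

*Proof.* We have $\partial_t\rho=-\operatorname{div}\frac{x\rho}{2(t+\delta)}$. On $\{\rho>0\}$, put $a=\frac x{2(t+\delta)}-\frac{\nabla\rho}\rho$. Integration by parts and the inequality $|\xi|^c+a\cdot\xi\ge-|a|^{c'}$ give
$$
\frac d{dt}\int U\rho=\int\big(H(\nabla U)+a\cdot\nabla U+f\big)\rho\ge\int f\rho-\int|a|^{c'}\rho .
$$
By scaling, the last integral equals $C(t+\delta)^{-c'/2}$. The constant is finite because $k\ge c'$. Now integrate in time. ∎

*Proof of Theorem 4.2.* *Step 1. Exponents below the critical values.* Put $\gamma_0=\frac{c'}2-1=\frac{2-c}{2(c-1)}$.

If (C1) fails, choose $\gamma$ with $\gamma_0<\gamma<\frac{n+2}{2p}-1$ and a nonzero $\chi\in C_c^\infty(0,1)$ with $\chi\ge0$. Take
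$$h=0,\qquad f=\delta^{-\gamma-1}\chi(t/\delta)\,\psi(x/\sqrt\delta).$$
If instead $(c-1)n/q>2-c$, choose $\gamma$ with $\gamma_0<\gamma<\frac n{2q}$, and take
$$f=0,\qquad h=\delta^{-\gamma}\psi(x/\sqrt\delta).$$
In both cases $\ell(-U)\to0$ as $\delta\to0$. For $t>T/2$, Lemma C.2 gives $\int U(t)\rho(t)\ge\kappa\delta^{-\gamma}-o(\delta^{-\gamma})$, while $\rho(t)\le C\mathbf 1_B$. Hence $\|U\|_{L^1(Q_0)}\to\infty$.

*Step 2. The excluded endpoint.* The only other way for (C2) to fail is $q=1$ and $c=\frac{n+2}{n+1}$. Suppose that the equation is stable. Take $f=0$ and $h=\varepsilon_0\rho(\cdot,0)$. Then $\|U\|_{L^1(Q_0)}\le C$ uniformly in $\delta$.

Duhamel's formula gives $U\ge Ph\ge0$, $U\ge I(|\nabla U|^c)$, and $U(t)\ge P_{t-\tau}U(\tau)$ for $\tau<t$. We integrate the last two inequalities over $Q_0$ and use $G\ge\kappa$ on $2B\times[T/4,T]$. This yields
$$
\int_0^{T/4}\!\!\int_B|\nabla U|^c+\sup_{\tau<T/4}\int_BU(\tau)\le C .
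$$
The Gagliardo–Nirenberg inequality on $B$ [16] states that
$$
\int_B|v|^{c(n+1)/n}\le C\big(\|\nabla v\|_{L^c(B)}^c+\|v\|_{L^1(B)}^c\big)\|v\|_{L^1(B)}^{c/n}.
$$
Since $c(n+1)/n=1+2/n$, it follows that $\int_0^{T/4}\int_BU^{1+2/n}\le C$. But $U\ge Ph\to\varepsilon_0G$ pointwise as $\delta\to0$, and $\int_BG^{1+2/n}dx\ge\kappa/t$. This contradicts Fatou's lemma.

*Step 3. The restrictions on $r$.* Apply stability to $u=\varepsilon z$, where $z$ is smooth and rapidly decreasing in $x$. Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives
$$
\|\nabla z\|_{L^r(Q)}\le C\big(\|(\partial_t-\Delta)z\|_{L^p(S)}+\|z(\cdot,0)\|_q\big). \tag{13}
$$
For $Q=Q_0$, take $z=\phi(\lambda x,\lambda^2(t-\frac34T))$ with $0\ne\phi\in C_c^\infty(\mathbb R^{n+1})$. Then (13) gives $\lambda^{1-(n+2)/r}\le C\lambda^{2-(n+2)/p}$ for all large $\lambda$. This forces (C3).

For $Q=B\times(0,T)$, take
$$
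z=(1+t)^{-n/2}\exp\Big(-\frac{|x|^2/4+\lambda^2t}{1+t}\Big)\sin\frac{\lambda x_1}{1+t}.
$$
This function solves the heat equation, and $|z(x,0)|\le e^{-|x|^2/4}$. So the right side of (13) is bounded in $\lambda$. Integrating over $B\times(0,\lambda^{-2})$ shows that the left side is at least $\kappa\lambda^{1-2/r}$ for large $\lambda$. This forces $r\le2$. ∎

**Remark C.3.** Without a condition at infinity, stability can fail for all exponents. Let $n=T=1$, $H(\xi)=\xi^2$ and $u^*=-x^4$, and define $\varphi,g$ accordingly. The equation $\partial_tv=\partial_x^2v+8x^3\partial_xv$ has the supersolution $t$ and the subsolution $(t-1/|x|)_+$. Solve it on $(-R,R)$ with initial value $0$ and boundary value $t$, and let $R\to\infty$. This produces a classical solution $v$ between the two barriers. Then $u=u^*-\log(1+v)$ has zero loss and differs from $u^*$.

## D Proof of Theorem 4.3

For $M>0$ and $0<\delta<T$, put
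$$\Gamma=Me^{-\delta/t}G(x,t),\qquad v=-\log(1+\Gamma).$$
The function $v$ is smooth on $\overline S$ and vanishes at $t=0$.

*Step 1. The error is large.* On $Q_0$ we have $|v|\ge\log(1+\kappa M)$, with $\kappa$ independent of $\delta$. Fix $M$ so that $\min\{1,|Q_0|\}\log(1+\kappa M)>A$. Then $\|v\|_{L^r(Q_0)}>A$ for all $r\ge1$.

*Step 2. The residual is small.* A direct computation gives
$$\mathcal Lv=-\frac{(\partial_t-\Delta)\Gamma}{1+\Gamma}=-\frac\delta{t^2}\cdot\frac\Gamma{1+\Gamma}.$$
Since $p<(n+2)/2$, we can choose $a\in(0,1)$ with $\frac n2(1-a)-p>-1$. We have $(\Gamma/(1+\Gamma))^p\le\Gamma^a$ and $\int G^a\,dx=Ct^{n(1-a)/2}$. Therefore
$$
\|\mathcal Lv\|_{L^p(S)}^p\le CM^a\int_0^T(\delta/t)^pe^{-a\delta/t}\;t^{\frac n2(1-a)-p}\,dt .
$$
The factor $(\delta/t)^pe^{-a\delta/t}$ is uniformly bounded and tends to $0$ pointwise as $\delta\to0$. By dominated convergence, we can fix $\delta$ so that $\|\mathcal Lv\|_{L^p(S)}<\varepsilon/2$.

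*Step 3. Compact support.* Let $\zeta\in C_c^\infty(\mathbb R^n)$ satisfy $0\le\zeta\le1$ and $\zeta=1$ on $B$. For $R\ge1$, put $u=\zeta(x/R)v$. The difference $\mathcal Lu-\zeta(x/R)\mathcal Lv$ vanishes for $|x|<R$, and its modulus is at most $C([v]+[v]^2)$. With $M$ and $\delta$ fixed, $[v]\le Ce^{-|x|^2/8T}$, so this difference tends to $0$ in $L^p(S)$ as $R\to\infty$.

For large $R$ we thus have $\|\mathcal Lu\|_{L^p(S)}<\varepsilon$. Since $u=v$ on $Q_0$, Step 1 gives $\|u\|_{W^{j,r}(S)}>A$. ∎
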